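# A $2+\epsilon$ Approximation Bound for K-Means Clustering of Binary Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a polynomial-time algorithm with approximation bound $2+\epsilon$ for K-means clustering of binary data under Euclidean distance, for every fixed $\epsilon>0$. The number of clusters and the dimension are part of the input, and the centroids are unrestricted. The best earlier bound known to us is $3+\epsilon$, obtained by swap search. The new bound also holds for any rational data set whose squared distances obey the triangle inequality. An example shows that the factor 2 is sharp for the search at the core of the algorithm, if its admissible moves may be chosen arbitrarily.

## 1 Introduction

K-means asks for $k$ centroids that minimise the sum of squared Euclidean distances from the data points to their nearest centroids. Binary inputs include transaction data and, after one-hot encoding, categorical data. Even on such inputs it is **NP**-hard to approximate the optimum within some constant larger than 1 [3].

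For real data, the $p$-swap search has the bound $(3+\frac2p)^2$ [8], and the best polynomial-time bound we know of is $3+\ln 2+\epsilon$ [1]. Tatti [12] observed that squared distances obey a triangle inequality through binary points, and deduced the bound $3+\frac2p$ for binary data. He also gave candidate sets on which the ratio of the swap search approaches 3.

Metric K-median can now be approximated within $2+\epsilon$ [4, 5], and according to a recent preprint within $1+\frac2e+\epsilon$ [10]. These results do not carry over directly, because squared distance stops being a metric once centroids are included. Restricting the centroids to data points restores the metric but loses a factor of 2, which gives only $2+\frac4e+\epsilon\approx3.47$. To our knowledge, $3+\epsilon$ has thus remained the best bound for binary data.

We lower the bound to $2+\epsilon$, using a different algorithm. It solves a linear program and then runs a greedy search in which points bid for centroids. The bids, and the averaging argument behind the factor 2, are modelled on the facility location algorithm of Jain et al. [7]. We show that this argument needs the triangle inequality only through data points.

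The harder task is to control the number of centroids. For K-median, the greedy algorithm has been adapted to use $k+O(\log N)$ centres on $N$ points [5], while $k+O(1)$ centres have been obtained by iterative rounding [4, 10]. We reach $k+O(1)$ by updating the price of a centroid multiplicatively after every move, and we analyse this with a single potential function. Allowing a surplus and then removing it is the strategy of Li and Svensson [9]. As in [5], we remove it by reducing to stable instances, for which we use the algorithm of Awasthi, Blum and Sheffet [2].

## 2 Inequality Lemma

This section isolates the only property of binary data that we need. Throughout, $d$ is Euclidean distance and the data set $D$ is a finite multiset of rational vectors. Copies of a vector count as different points. We call $D$ *non-obtuse* if

$$\langle t-u,\,v-u\rangle\ge0\qquad\text{for all } t,u,v\in D.$$

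Equivalently, $d^2$ obeys the triangle inequality on $D$. Binary data is non-obtuse, since $t_i-u_i$ and $v_i-u_i$ never have opposite signs. This remains true if the coordinates are rescaled.

The following is a variant of Lemma 1 in [12].

**Lemma 1.** *Let $D$ be non-obtuse, let $t,u\in D$, and let $c$ lie in the convex hull of $D$. Then*

$$d^2(t,c)\le d^2(t,u)+d^2(u,c).$$

*Proof.* The right side minus the left side equals $2\langle t-u,c-u\rangle$. This is an affine function of $c$ that is non-negative on $D$, and hence on its convex hull. □

The middle point has to be a data point. For $D=\{0,1\}$, passing through the centroid $\frac12$ would give the false inequality $1\le\frac14+\frac14$.

## 3 Bound for Clustering

We now turn to the approximation bound, beginning with notation. For a set of centroids $S$, let

$$d^2(t,S)=\min_{s\in S}d^2(t,s),\qquad C(S)=\sum_{t\in D}d^2(t,S).$$

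Let $\mathrm{OPT}_k$ be the smallest cost of at most $k$ centroids. A *cluster* is a non-empty subset $A\subseteq D$. We write $c_A$ for its mean and $Q(A)=\sum_{t\in A}d^2(t,c_A)$ for its cost.

A *fractional $k$-clustering* is a list of clusters $A$ with rational weights $y_A>0$ such that

$$\sum_{A\ni t}y_A=1\quad\text{for all }t\in D,\qquad \sum_A y_A\le k.$$

Its cost is $L=\sum_A y_AQ(A)$.

**Theorem 1.** *For every fixed $\epsilon>0$ there is a polynomial-time algorithm that, given $k$ and a non-obtuse data set, in particular a binary one, returns a set $S$ of at most $k$ centroids with $C(S)\le(2+\epsilon)\,\mathrm{OPT}_k$.*

Most of the work goes into the following rounding result.

**Theorem 2.** *Let $0<\epsilon\le\frac12$ be rational. Given a non-obtuse data set and a fractional $k$-clustering of cost $L$, we can find deterministically, in polynomial time, a set $S$ with*

$$C(S)\le(2+9\epsilon)L\qquad\text{and}\qquad |S|\le k+1+36\,\epsilon^{-2}\ln(7/\epsilon).$$

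The proofs use three auxiliary lemmas. The first two are quoted from the literature. The third combines the sampling argument of [6] with the usual linear program.

**Lemma 2** ([8])**.** *For every cluster $A$ and vector $v$,*

$$\sum_{t\in A}d^2(t,v)=Q(A)+|A|\,d^2(v,c_A).$$

**Lemma 3** ([2])**.** *Fix $\alpha,\epsilon>0$. There is a polynomial-time algorithm that, given Euclidean data and $j\ge2$ with $\mathrm{OPT}_{j-1}>(1+\alpha)\,\mathrm{OPT}_j$, returns $j$ centroids of cost at most $(1+\epsilon)\,\mathrm{OPT}_j$.*

**Lemma 4.** *For fixed $\epsilon>0$, a fractional $k$-clustering of cost at most $(1+\epsilon)\,\mathrm{OPT}_k$ can be found in polynomial time.*

*Proof.* Let $q=\lceil1/\epsilon\rceil$, and let $U$ contain all averages of $q$ data points, with repetitions allowed. The average $v$ of $q$ independent uniform samples from a cluster $A$ satisfies $\mathbb E\,d^2(v,c_A)=Q(A)/(q|A|)$. By Lemma 2, some $v\in U$ therefore has $\sum_{t\in A}d^2(t,v)\le(1+\epsilon)Q(A)$. Hence the linear program

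$$\min\sum_{t\in D,\,v\in U}a_{tv}\,d^2(t,v)\quad\text{subject to}\quad\sum_v a_{tv}=1,\quad 0\le a_{tv}\le o_v,\quad\sum_v o_v\le k$$

has value at most $(1+\epsilon)\,\mathrm{OPT}_k$.

Take an optimal solution. For each $v$, let $\xi_1<\xi_2<\cdots$ be the distinct positive values of $a_{tv}$, and put $\xi_0=0$. Create the clusters $\{t\mid a_{tv}\ge\xi_i\}$ for $i\ge1$, with weights $\xi_i-\xi_{i-1}$. These weights sum to at most $o_v$, and the weights of the clusters containing $t$ sum to $a_{tv}$. Since $Q(A)\le\sum_{t\in A}d^2(t,v)$, the total cost is at most the value of the program. □

**The search.** Fix $D$, $\epsilon$ and a fractional clustering as in Theorem 2. If $L=0$, every cluster consists of copies of one vector. Then $D$ has at most $k$ distinct vectors, and we return them. So assume $L>0$.

For $t,u\in D$ define

$$Z_{tu}=\sum_{A\ni t,u}\frac{y_A}{|A|},\qquad z_t=Z_{tt},\qquad V_t=\sum_{A\ni t}\frac{y_A}{|A|}Q(A),\qquad W_t=\sum_{u\in D}Z_{tu}\,d^2(t,u),$$

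and write $z(J)=\sum_{t\in J}z_t$. The symmetric matrix $Z$ is the fractional form of the matrix used by Peng and Wei [11]. The definitions give

$$\sum_uZ_{tu}=1,\qquad Z_{tu}\le z_u,\qquad 0<z_u\le1,\qquad z(D)\le k,\qquad \sum_tV_t=L.$$

Lemma 2 shows that $W_t=V_t+\sum_{A\ni t}y_A\,d^2(t,c_A)$. Thus

$$V_t\le W_t\qquad\text{and}\qquad\sum_tW_t=2L.$$

The search maintains a set of centroids $S$ in the convex hull of $D$, a set $P\subseteq D$ of *active* points, and a *price* $\lambda>0$. Points outside $P$ are *settled*. For $t\in D$ put

$$b_t=d^2(t,S),\qquad h_t=\sum_{u\in P}Z_{tu},\qquad x_t=1-h_t,\qquad e_t=\sum_{u\notin P}Z_{tu}\,d^2(t,u).$$

Note that $e_t\le W_t$. Lemma 1, applied to the centroid nearest to $u$, gives

$$b_u\ge b_t-d^2(t,u)\qquad\text{for all }t,u\in D.\tag{1}$$

Let $R_t=V_t+4\epsilon W_t$, and define the potential

$$\Phi=\sum_{u\notin P}(1+\epsilon h_u)\,b_u+\sum_{t\in P}R_t+\sum_{\{t,u\}\cap P\ne\emptyset}Z_{tu}\,d^2(t,u),$$

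where the last sum is over unordered pairs. We have $\Phi=(2+8\epsilon)L$ when $P=D$, and $\Phi=C(S)$ when $P=\emptyset$.

A *move* settles a non-empty set $J\subseteq P$, and may also add one point of the convex hull to $S$. Its *excess* is

$$X=\begin{cases}1-z(J)&\text{if it adds a point,}\\-z(J)&\text{otherwise.}\end{cases}$$

Let $\eta=\epsilon^2/36$. The move is *admissible* if the resulting change $\Delta\Phi$ in the potential satisfies

$$\Delta\Phi+\lambda(X+\eta X^2)\le0.\tag{2}$$

The search starts with $P=D$, with $S$ consisting of one arbitrary data point, and with $\lambda=\eta\epsilon L$. While $P\neq\emptyset$, it makes an admissible move and then updates the price by

$$\lambda\leftarrow\lambda\,(1+\eta X+\eta^2X^2).$$

Informally, each point carries a share $z_t$ of the budget of $k$ centroids, and the price rises when the search overspends. The terms of $\Phi$ that involve $\epsilon$ serve to pay for the term $\eta X^2$ in Eq. 2. The key fact is that the search never gets stuck.

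**Lemma 5.** *If $P\ne\emptyset$, then for every $\lambda>0$ an admissible move exists and can be found in polynomial time.*

*Proof.* We first bound $\Delta\Phi$ for an arbitrary move, using primes for the values after the move. For $u\notin P$ we have $b'_u\le b_u$ and $h_u-h'_u=\sum_{t\in J}Z_{tu}$. Hence

$$(1+\epsilon h'_u)b'_u-(1+\epsilon h_u)b_u\le-(b_u-b'_u)-\epsilon\sum_{t\in J}Z_{tu}b_u.$$

Eq. 1 gives $\sum_{u\notin P}Z_{tu}b_u\ge x_tb_t-e_t$. The last sum in $\Phi$ loses all pairs with $t\in J$ and $u\notin P$, so it drops by at least $\sum_{t\in J}e_t$. Writing $G=\sum_{u\notin P}(b_u-b'_u)\ge0$, we obtain

$$\Delta\Phi\le-G+\sum_{t\in J}\Big[(1+\epsilon h'_t)\,b'_t-\epsilon x_tb_t-R_t-(1-\epsilon)e_t\Big].\tag{3}$$

For $t\in P$ define

$$\mu_t=1+\epsilon(h_t-x_t),\qquad \beta_t=\frac{\lambda z_t+R_t+(1-\epsilon)e_t}{\mu_t},\qquad\theta_t=(1+\epsilon h_t)\beta_t.$$

We can think of $\theta_t$ as the amount that $t$ may spend on being served by a new centroid. Since $\frac12\le\mu_t\le2$ and $1+\epsilon h_t=\mu_t+\epsilon x_t$, we have

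$$\theta_t\ge\beta_t\ge\frac{\lambda z_t}{2},\qquad\theta_t=\lambda z_t+R_t+(1-\epsilon)e_t+\epsilon x_t\beta_t\ge\lambda z_t.\tag{4}$$

*Step 1: settling a single point.* Suppose that $b_t\le\beta_t$ for some $t\in P$. Settle $t$ without adding a centroid, so that $X=-z_t$ and $h'_t=h_t-z_t$. As $\mu_t-\epsilon z_t\ge0$, Eqs. 3 and 4 give

$$\Delta\Phi\le(\mu_t-\epsilon z_t)\beta_t-(\mu_t\beta_t-\lambda z_t)=\lambda z_t-\epsilon z_t\beta_t\le\lambda z_t-\frac\epsilon2\lambda z_t^2.$$

The move is admissible because $\eta\le\epsilon/2$.

From now on assume that $b_t>\beta_t$ for all $t\in P$. For a move that adds a point $c$ and settles $J$, Eqs. 3 and 4 imply

$$\Delta\Phi\le H(J):=\sum_{u\in J}w_u-G,\qquad\text{where}\quad w_u=(1+\epsilon)\,d^2(u,c)-\theta_u+\lambda z_u.\tag{5}$$

Here $G=\sum_{u\notin P}\max\{0,\,b_u-d^2(u,c)\}$ does not depend on $J$. Also, $w_u\le2d^2(u,c)$ by Eq. 4.

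*Step 2: choosing the centroid.* Let $t\in P$ minimise $\theta_t$. For each cluster $A\ni t$ of the fractional clustering, put

$$\Gamma_A=|A\cap P|\,\theta_t+|A\setminus P|\,\beta_t-\sum_{u\in A\setminus P}d^2(t,u)-(1+\epsilon)Q(A).$$

Consider $c=c_A$ and $J_0=A\cap P$. Every $u\in J_0$ has $\theta_u\ge\theta_t$. By Eq. 1, every $u\in A\setminus P$ contributes at least $\beta_t-d^2(t,u)-d^2(u,c)$ to $G$. Therefore

$$H(J_0)+\lambda(1-z(J_0))\le\lambda-\Gamma_A.\tag{6}$$

We now average over the clusters containing $t$. The identity $h_t(1+\epsilon h_t)+x_t=\mu_t+\epsilon x_t^2$ gives

$$\begin{aligned}
\sum_{A\ni t}\frac{y_A}{|A|}\Gamma_A
&=h_t\theta_t+x_t\beta_t-e_t-(1+\epsilon)V_t\\
&=\mu_t\beta_t+\epsilon x_t^2\beta_t-e_t-(1+\epsilon)V_t\\
&=\lambda z_t+\epsilon x_t^2\beta_t+\epsilon(4W_t-e_t-V_t)\\
&\ge\lambda z_t\Big(1+\frac{\epsilon x_t^2}{2}\Big)+2\epsilon W_t\\
&=\sum_{A\ni t}\frac{y_A}{|A|}\Big[\lambda\Big(1+\frac{\epsilon x_t^2}2\Big)+\epsilon\sum_{u\in A}d^2(t,u)+\epsilon|A|W_t\Big].
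\end{aligned}$$

So for some $A\ni t$, the value $\Gamma_A$ is at least the expression in the last bracket. Fix this $A$, together with $c=c_A$ and $J_0=A\cap P$. Let

$$\omega=\frac{d^2(t,c)+W_t}{\theta_t}.$$

By Lemma 2,

$$\Gamma_A-\lambda\ge\frac{\epsilon\lambda x_t^2}{2}+\epsilon Q(A)+\epsilon|A|\theta_t\,\omega.$$

In particular $\lambda\le\Gamma_A\le|A|\theta_t$. Combining these inequalities with Eq. 6 yields

$$H(J_0)+\lambda(1-z(J_0))\le-\epsilon Q(A)-\epsilon\lambda\Big(\frac{x_t^2}2+\omega\Big).\tag{7}$$

The move will add $c$. It remains to choose $J$ so that the slack in Eq. 7 covers $\lambda\eta X^2$.

*Step 3: the case $z(J_0)\le1$.* Start with $J=J_0$. Insert the points $u\in P\setminus J_0$ with $d^2(u,c)\le\theta_t/4$ one at a time, and stop when $z(J)>1$ or no such point is left. Each inserted point satisfies

$$w_u-\lambda z_u\le\frac{\theta_t}2-\theta_u\le-\frac{\theta_u}2\le-\frac{\lambda z_u}2,$$

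so it lowers $H(J)+\lambda(1-z(J))$ by at least $\lambda z_u/2$.

If we stop with $z(J)>1$, the last inserted point $u$ has $|X|\le z_u\le1$. Then $\eta X^2\le z_u/2$, and the move is admissible.

Otherwise $X\ge0$, and Lemma 1 shows that every $u\in P\setminus J$ satisfies

$$\theta_t/4<d^2(u,c)\le d^2(u,t)+d^2(t,c).$$

Multiplying by $Z_{tu}$ and summing, we see that $f=\sum_{u\in P\setminus J}Z_{tu}$ is at most $4\omega$. Also $f\le1$. Since $z_u\ge Z_{tu}$,

$$0\le X\le1-\sum_{u\in J}Z_{tu}=x_t+f.$$

Hence $X^2\le2x_t^2+2f\le8(x_t^2/2+\omega)$. As $8\eta\le\epsilon$, Eq. 7 shows that the move is admissible.

*Step 4: the case $z(J_0)>1$.* Put $Y=z(J_0)-1$. Eq. 7 gives $H(J_0)\le\lambda Y-\epsilon Q(A)$, while $w_u\le2d^2(u,c)$ gives $H(J_0)\le2Q(A)$. Eliminating $Q(A)$, we get

$$H(J_0)\le\frac{\lambda Y}{1+\epsilon/2}\le\Big(1-\frac\epsilon3\Big)\lambda Y.$$

If $z(J_0)\le6/\epsilon$, take $J=J_0$. Then $X=-Y$ and $\eta Y\le\epsilon/6$, so the move is admissible.

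If $z(J_0)>6/\epsilon$, sort $J_0$ by increasing $w_u/z_u$, and let $J$ be the shortest prefix with $z(J)\ge6/\epsilon$. Then $z(J)-1<6/\epsilon$. The ordering and $G\ge0$ imply

$$H(J)\le\frac{z(J)}{z(J_0)}H(J_0)\le\Big(1-\frac\epsilon3\Big)\lambda z(J).$$

Consequently,

$$\Delta\Phi+\lambda(X+\eta X^2)\le\lambda\Big(1-\frac\epsilon3z(J)+\eta\,(z(J)-1)^2\Big)\le\lambda(1-2+1)=0.$$

In every case the move was found by scanning and sorting the points and the listed clusters, which takes polynomial time. □

*Proof of Theorem 2.* Run the search with the moves of Lemma 5. The price stays positive because $1+v+v^2>0$ for all real $v$. Each move settles a point, so there are at most $|D|$ moves. The price is the initial price times at most $|D|$ rational factors of polynomial length, so the running time is polynomial.

A move changes $\lambda/\eta$ by $\lambda(X+\eta X^2)$. By Eq. 2, the sum $\Phi+\lambda/\eta$ never increases. Comparing its final and initial values gives

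$$C(S)+\lambda_{\mathrm{end}}/\eta\le(2+8\epsilon)L+\epsilon L.\tag{8}$$

This proves the cost bound.

The excesses of all moves sum to at least $|S|-1-z(D)\ge|S|-1-k$. Since $1+v+v^2\ge\exp(v)$ for $v\le1$, and $\eta X\le1$ for every move,

$$\lambda_{\mathrm{end}}/\eta\ge\epsilon L\exp\big(\eta(|S|-1-k)\big).$$

Together with Eq. 8, this gives $\exp(\eta(|S|-1-k))\le(2+9\epsilon)/\epsilon\le7/\epsilon$, which is the bound on $|S|$. □

*Proof of Theorem 1.* If $D$ has at most $k$ distinct vectors, we return them. Otherwise, take a rational $0<\delta\le\frac12$, fix an integer $r\ge1+36\,\delta^{-2}\ln(7/\delta)$, and let $\alpha=\delta/r$. We compute the following candidates and return the cheapest one that has at most $k$ centroids.

1. The mean of $D$.
2. For each $2\le j\le k$, the output of Lemma 3 with parameters $\alpha$ and $\delta$. A run that exceeds the time bound of the lemma is discarded.
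3. If $k>r$, the output of Theorem 2 on the fractional $(k-r)$-clustering of Lemma 4, both used with accuracy $\delta$. This output has at most $k$ centroids.

For the analysis, start from $j=k$, and decrease $j$ by one as long as $j>\max\{1,k-r\}$ and $\mathrm{OPT}_{j-1}\le(1+\alpha)\,\mathrm{OPT}_j$. The final $j$ satisfies

$$\mathrm{OPT}_j\le(1+\alpha)^r\,\mathrm{OPT}_k\le\exp(\delta)\,\mathrm{OPT}_k.$$

If $j=1$, the first candidate costs $\mathrm{OPT}_j$. If $j=k-r$, the third costs at most $(2+9\delta)(1+\delta)\,\mathrm{OPT}_j$. In the remaining case Lemma 3 applies to $j$, and the corresponding candidate costs at most $(1+\delta)\,\mathrm{OPT}_j$.

The ratio is thus at most $(2+9\delta)(1+\delta)\exp(\delta)$, which is below $2+\epsilon$ for small enough $\delta$. □

## 4 A tight example

The guarantees of Theorem 2 hold for every sequence of admissible moves. We show here that, in this generality, the factor 2 cannot be lowered, even for binary data and an optimal fractional clustering. The example does not rule out a better bound for a particular rule of choosing moves, or for another algorithm.

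Consider the four vectors

$$a_1=(0,0,0),\qquad a_2=(1,0,0),\qquad a_3=(1,1,0),\qquad a_4=(1,1,1).$$

Let $D$ consist of $m$ copies of this group. Each group gets two further coordinates, equal to 1 on that group and 0 on all others. Set $k=2m$.

In every group, give weight 1 to the clusters $\{a_1,a_2\}$ and $\{a_3,a_4\}$. Each costs $\frac12$, so $L=m$. Distinct binary vectors have squared distance at least 1, so Lemma 2 gives $Q(A)\ge(|A|-1)/2$ for every cluster. Any fractional $k$-clustering therefore costs at least $(4m-k)/2=m$, and $L=\mathrm{OPT}_k=m$. Every point has

$$z_t=\tfrac12,\qquad V_t=\tfrac14,\qquad W_t=\tfrac12,\qquad R_t=\tfrac14+2\epsilon.$$

We process the groups one after another, with two moves in each. The first move settles $a_2$ and $a_3$ and adds their mean, which is at squared distance $\frac14$ from both. Here $X=0$, and Eq. 3 gives

$$\Delta\Phi\le2\Big[\Big(1+\frac\epsilon2\Big)\frac14-\frac14-2\epsilon\Big]<0.$$

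The second move settles $a_1$ and $a_4$ and adds their mean, which is at squared distance $\frac34$ from both. Again $X=0$. Both points now have $e_t=\frac12$ and $h'_t=0$, so

$$\Delta\Phi\le2\Big[\frac34-\frac14-2\epsilon-\frac{1-\epsilon}2\Big]<0.$$

Both moves are therefore admissible at any price.

A centroid from another group is at squared distance at least 4. Hence, in each group not containing the initial centroid, the four points end with costs $\frac34,\frac14,\frac14,\frac34$. The search thus finishes with

$$\frac{C(S)}{\mathrm{OPT}_k}\ge\frac{2(m-1)}{m},$$

which tends to 2 as $m$ grows.
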